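# Minimizing the expected network activation time: An $O((\log\log n)^2)$-approximation for influence coverage with symmetric prices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Influence Coverage Optimization Problem (ICOP) places Geo-fences and buys influence rates in order to activate a network quickly. Existing methods optimize an eigenvalue in place of the activation time. We show that this can lose a factor of $\Omega(n/\log n)$ on $n$ nodes, and we optimize the expected activation time directly. Assume that opposite arcs have equal prices and that arcs have no free baseline rates. For arbitrary topologies, price ranges and fence strengths, we give a polynomial-time $O((\log\log n)^2)$-approximation that respects the budget. It uses $O(\log n)$ copies of each fence, which is unavoidable unless $P=NP$. One copy suffices if the fence sites are prescribed or the number of fences is bounded. With unrestricted baseline rates, no polylogarithmic ratio is possible under the Almost-Exponential Time Hypothesis, even in symmetric networks. The method also gives a constant-factor approximation for the budget radius problem, improving on $O(\log^2 n)$.

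**KEYWORDS** Influence maximization; network activation time; Geo-fences; approximation algorithms; majorizing measures

## 1. Introduction

A firm that launches a product cares about how long the news takes to reach its customers. It can inform some customers directly, for instance through Geo-fences that send ads to nearby phones. It can also pay customers to pass the message on. Both decisions affect the speed of the resulting cascade.

Akhgar and Borrero (2024) model this situation with the ICOP, whose stated goal is to minimize the Network Activation Time (NAT). The NAT is the absorption time of a Markov chain with $2^n$ states. They therefore maximize the smallest nonzero absolute eigenvalue of its generator, which is the value of a minimum cut.

A cut measures the worst bottleneck, but it does not measure how many steps the influence must take. A path and a star can have the same eigenvalue and very different activation times. This leaves open whether the expected NAT itself can be nearly minimized in polynomial time. The difficulty is that the objective is an expected maximum of random shortest-path lengths, and a good design may rely on many routes that are individually slow.

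Our contributions are the following:

1. For symmetric prices and no baseline arc rates, we approximate the minimum expected NAT within $O((\log\log n)^2)$, using $O(\log n)$ copies of each fence. With prescribed sites or a bounded number of fences, no copies are needed. To our knowledge, the best earlier guarantee is the factor $n$ given by the eigenvalue.
2. We prove that $\Omega(\log n)$ copies are needed for any finite ratio unless $P=NP$. Under the Almost-Exponential Time Hypothesis, unrestricted baseline rates rule out the ratio $2^{(\log n)^{1-\epsilon}}$ for every $\epsilon\in(0,1)$.
3. We obtain a constant-factor approximation for the budget radius problem of Ben-Moshe *et al.* (2014), which is the deterministic version of the rate decision.

Section 2 reviews earlier work, and Section 3 defines the problem and states the main results. Section 4 presents a Linear Program (LP), and Section 5 rounds it. Section 6 treats the deterministic version. Appendix I lists the notation and Appendix II contains the proofs.

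## 2. Literature review

### 2.1. Influence models

Kempe *et al.* (2003) maximize the expected size of a cascade by choosing seeds, and Gomez-Rodriguez and Schölkopf (2012) do so in continuous time. Sheldon *et al.* (2010) and Bhaskara *et al.* (2024) modify the network to increase spread or reaching probabilities. These objectives do not measure the time of the last activation.

The closest work is by Borrero *et al.* (2018, 2021), who introduce the Markovian rate-allocation model and solve its eigenvalue version in polynomial time. Akhgar and Borrero (2024) add location decisions and solve the eigenvalue version by branch-and-cut. We keep their model and optimize the quantity that the eigenvalue is meant to control.

### 2.2. Budgeted network design

Ben-Moshe *et al.* (2014) divide a budget among edges whose deterministic delays are inversely proportional to their shares. They minimize the radius exactly on trees, prove *NP*-hardness in general, and give an $O(\log^2 n)$-approximation for metric instances. Marathe *et al.* (1998) give logarithmic bicriteria bounds for trees of small cost and diameter.

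Our rounding borrows two ideas from this area. It aggregates demand in geometric levels, as Guha *et al.* (2009) do for buy-at-bulk design. It selects hubs greedily by radius, as Mettu and Plaxton (2003) do for facility location.

### 2.3. First-passage percolation and chaining

The activation process is first-passage percolation with exponential times. For given rates on a general graph, Lyons *et al.* (1999) bound passage times by effective resistance, and Aldous (2016) studies their concentration. Our Lemma 1 is an elementary form of the resistance bound.

Our LP is modeled on majorizing measures (Fernique, 1975; Talagrand, 1987; Bednorz, 2006). The device of testing a measure against itself comes from that theory. We also use a standard second-moment argument for planted signals, as in Arias-Castro *et al.* (2008). The new step is a lower bound on the expected NAT that holds for every allocation of rates and nearly matches the LP.

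## 3. Problem formulation

### 3.1. Definition of the expected-time ICOP

Let $G=(N,A)$ be a directed network with $n$ nodes. Arc $a$ has a baseline rate $g_a\ge0$ and a price $p_a\in(0,\infty]$ per unit of additional rate. The decision-maker buys rates $w_a\ge0$ subject to $\sum_ap_aw_a\le1$. In the notation of Akhgar and Borrero (2024), $w_a=d_a\eta_a$ and $p_a=c_a/d_a$. Prices are *symmetric* if every arc has a reverse arc with the same price.

Each fence $f\in F$ is placed at a site, which we identify with the set of nodes that it covers. We are given a list $\mathcal C_f$ of sites that includes every maximal coverable set. In the static, segment and piece-wise modes, intersection points of the coverage boundaries and the boundary of the region give lists of polynomial size (Church, 1984; Akhgar and Borrero, 2024, Section 6). Node $v$ has external rate $b_v$, equal to a given $\delta_v\ge0$ times the number of fences covering it.

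Let $\ell_a$ and $\xi_v$ be independent exponential clocks with rates $g_a+w_a$ and $b_v$. By memorylessness, the activation times can be written as

$$T_v=\min_{u\in N}\ \min_{P:\,u\to v}\Big(\xi_u+\sum_{a\in P}\ell_a\Big),\qquad T=\max_{v\in N}T_v. \tag{1}$$

Here $T$ is the NAT. Let OPT be the minimum of $E[T]$ over designs that respect the budget and place each fence once.

### 3.2. The eigenvalue surrogate

Let $\lambda$ be the smallest total rate out of a state in which some node is inactive. This is the eigenvalue maximized in the original ICOP.

**Proposition 1.** *Every design satisfies $1/\lambda\le E[T]\le n/\lambda$, so maximizing $\lambda$ gives ratio at most $n$. There are instances with symmetric prices in $\{1,2\}$, $g=0$ and one fence on which this ratio is $\Omega(n/\log n)$.*

### 3.3. Approximability

**Theorem 1.** *Suppose that prices are symmetric and $g=0$. A deterministic polynomial-time algorithm finds, whenever $\mathrm{OPT}<\infty$, rates within the budget and sites for $O(\log n)$ copies of each fence such that*

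$$E[T]=O\big((\log\log n)^2\big)\cdot \mathrm{OPT}.$$

*The same bound holds with one copy of each fence if $|F|$ is bounded by a constant, or if the sites are prescribed and only the rates are optimized.*

The constants in the ratio and in the number of copies are absolute. The guarantee degrades gradually when the assumptions fail.

**Corollary 1.** *Suppose that every arc has a reverse arc and $p_{uv}\le\chi p_{vu}$ for all arcs. Suppose also that $\gamma=\sum_{a:g_a>0}p_ag_a$ is finite. Then Theorem 1 holds with its ratio multiplied by $\chi(1+\gamma)$.*

The Almost-Exponential Time Hypothesis (Almost-ETH) states that, for every $\epsilon>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\epsilon}})$ (Manurangsi, 2026).

**Theorem 2.** *The following hold for deterministic polynomial-time algorithms.*

*(a) Unless $P=NP$, there is a $c>0$ such that no algorithm using $c\log n$ copies of each fence has a finite ratio, even with symmetric prices and $g=0$.*

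*(b) Under Almost-ETH, if baseline rates are allowed, no algorithm has ratio $2^{(\log n)^{1-\epsilon}}$ for any fixed $\epsilon\in(0,1)$. This holds even if prices and baseline rates are symmetric and there is one fence at a prescribed site. Copies of that fence do not help.*

## 4. A linear programming formulation

In Sections 4 and 5, prices are symmetric, $g=0$, and arcs of infinite price are deleted. Fix a target time $\tau$ and take it as the time unit. The rates $\delta_v$ are then multiplied by $\tau$, and the budget constraint becomes

$$\sum_a\rho_a^2w_a\le1,\qquad \rho_a=\sqrt{p_a/\tau}.$$

### 4.1. A family of metrics

Let $\rho(u,v)$ be the shortest-path metric with arc lengths $\rho_a$. Put $\beta=32$, $q=\lceil\log_{\beta^2}n\rceil$ and $L=1+\log_2q=O(\log\log n)$. For each integer $k$, called a *level*, define

$$s_k=\beta^{-k},\qquad m_k=s_k^2,\qquad \theta_k=\max\{k,1\},\qquad \omega_k(a)=\frac{\rho_a}{s_k}+\frac{\theta_k\rho_a^2}{m_k}.$$

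Let $D_k$ be the shortest-path metric with arc lengths $\omega_k(a)$, and let $B_k(v,r)$ be its closed ball. Then

$$D_{k-1}\le D_k/\beta,\qquad\text{and}\qquad \rho(u,v)\le r\ \Longrightarrow\ D_k(u,v)\le r/s_k+\theta_kr^2/m_k. \tag{2}$$

A *link of level $k$* between two nodes is a shortest $D_k$-path on which we add $s_k/\rho_a+\theta_k$ to the rate of each arc and of its reverse. The first term moves influence at speed $s_k$, and the second limits fluctuations. A link of length $r$ costs $2m_kr$ and has mean traversal time at most $r$.

### 4.2. The formulation

The LP chooses a measure $\mu$ on $N$ and fractional sites $z_{fC}$. At each level $k\in\{0,\dots,q-1\}$, each node $v$ must collect one unit, supplied either by $\mu$ or by the fences:

$$\begin{aligned}
Z_0=\min\ & Z'\\
\text{s.t. }& \sum_{k=0}^{q-1}\sum_{u}D_k(u,v)\,h^{vk}_u\le Z' &&\forall v\\
&\sum_u h^{vk}_u=1 &&\forall v,k\\
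&h^{vk}_u\le \mathbf 1_{\{k\ge1\}}\frac{\mu(u)}{m_k}+\sum_{f}\sum_{C\in\mathcal C_f:\,u\in C}h^{vk}_{fCu} &&\forall v,k,u\\
&h^{vk}_{fCu}\le \frac{8\delta_u}{\theta_k}z_{fC},\qquad \sum_{u'\in C}h^{vk}_{fCu'}\le z_{fC} &&\forall v,k,f,C,u\\
&\sum_{C\in\mathcal C_f}z_{fC}=1,\qquad \mu(N)\le5,\qquad \mu(u)\ge1/n &&\forall f,u.
\end{aligned}\tag{3}$$

All variables are nonnegative, and $h_u^{vk}=0$ when $D_k(u,v)=\infty$. If the sites are prescribed, $z$ is fixed accordingly.

**Proposition 2.** *There is an absolute constant $C_1$ with the following property. If a design within the budget has $E[T]\le\tau$, then (3) has value at most $C_1L$, with $z$ fixed to the sites of that design.*

This is the main step. Its proof shows that each arc is useful at only $O(L)$ levels. If the LP value were large, many nodes would lie in neighborhoods that receive too little useful spending. One of these neighborhoods would then probably be activated late.

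## 5. The rounding algorithm

### 5.1. Fences, hubs and centers

Take an optimal solution of (3) and put $Z=\max\{1,2Z_0\}$. Let $\bar t_k(v)=\sum_uD_k(u,v)h_u^{vk}$ and $S_{vk}=B_k(v,2\bar t_k(v))$. By Markov's inequality, $S_{vk}$ supplies at least half of the unit. Hence either $k\ge1$ and $\mu(S_{vk})\ge m_k/4$, or

$$\sum_{f,C}z_{fC}\min\{1,\,8\delta(S_{vk}\cap C)/\theta_k\}\ge1/4. \tag{4}$$

**Fences.** We place the fences so that

$$b(S_{vk})\ge\theta_k/32\quad\text{whenever (4) holds.} \tag{5}$$

For prescribed sites this is automatic. Otherwise $Q=\lceil8\ln(2nq)\rceil$ copies of each fence suffice, by Lemma 4.

**Stopping levels.** Let $\kappa(v)$ be the largest $k\in\{0,\dots,q-1\}$ with $b(B_k(v,2Z))\ge\theta_k/32$. Level $0$ always qualifies. Let $r_k(v)$ be the least $r$ with $\mu(B_k(v,r))\ge m_k/4$. This function is 1-Lipschitz in $D_k$, and $r_q=0$. By (4) and (5),

$$\sum_{k=\kappa(v)+1}^{q}r_k(v)\le Z. \tag{6}$$

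**Hubs.** For each $k\in\{1,\dots,q\}$, scan the nodes with $\kappa(v)<k$ by increasing $r_k(v)$. If an earlier hub of this level lies within $D_k$-distance $4r_k(v)$, let $\pi_k(v)$ be such a hub. Otherwise make $v$ a level-$k$ hub and set $\pi_k(v)=v$. Every node is a level-$q$ hub.

**Centers.** Scan all nodes by decreasing $\kappa(v)$. Make $v$ a center unless an earlier center lies within $D_{\kappa(v)-1}$-distance $12Z$. A center $c$ *claims* $x$ if $D_{\kappa(c)-1}(c,x)\le6Z$. Lemma 5 shows that at most one center claims $x$. Let $c(x)$ be that center if it exists. Otherwise let $c(x)$ be any center within $D_{\kappa(x)-1}$-distance $12Z$ of $x$.

**Links.** Each level-$k$ hub $x$ buys one link. If $\kappa(x)<k-1$, it is a link of level $k-1$ to $\pi_{k-1}(x)$. If $\kappa(x)=k-1$, it is a link of level $k-2$ to $c(x)$.

**Proposition 3.** *In the normalized units, the links cost $O(Z)$, and the resulting design has $E[T]=O(Z+L)$.*

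### 5.2. The complete algorithm

**Algorithm 1.**

1. Round every price up to a power of 4.
2. Find the smallest power $\tau$ of 4 for which $Z_0\le C_1L$, within the range given in the proof of Theorem 1.
3. Place the fences and buy the links of Section 5.1.
4. If the links exceed the budget, divide all purchased rates by their total cost.

## 6. The deterministic version

In the *budget radius problem*, a connected undirected graph has edge lengths $p_e>0$ and a root $o$. A unit budget is split into shares $\mathcal B_e$, and edge $e$ receives weight $p_e/\mathcal B_e$. The goal is to minimize the largest distance from $o$. This corresponds to replacing each arc clock by its mean.

**Theorem 3.** *The budget radius problem has a deterministic polynomial-time constant-factor approximation.*

The unrooted problem follows by trying every root.

## 7. Conclusions

With symmetric prices and no baseline arc rates, the expected NAT can be optimized within $O((\log\log n)^2)$, whereas the eigenvalue can lose a nearly linear factor. Subject to the stated complexity assumptions, the extra fences are necessary in general, and so is some restriction on baseline rates. We do not know whether a constant ratio is possible, or what the best ratio is for strongly asymmetric prices. Our constants are large, and we have not tested the algorithm computationally.

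## Appendix I. Notation

| Symbol | Meaning |
|---|---|
| $p_a,\ g_a,\ w_a$ | Price, baseline rate and purchased rate of arc $a$ |
| $\delta_v,\ b_v$ | Rate per fence and total external rate of node $v$ |
| $\rho_a$, $\rho(u,v)$ | Square root of the normalized price, and its path metric |
| $S(x,r)$ | Open ball $\{u:\rho(x,u)<r\}$ |
| $s_k,\ m_k,\ \theta_k$ | Speed, mass threshold and minimum rate at level $k$ |
| $D_k$, $B_k(v,r)$ | Metric and closed ball at level $k$ |
| $b(S),\ \delta(S),\ \mu(S)$ | Sums over the nodes of $S$ |

## Appendix II. Proofs

### II.1. Proof of Proposition 1

The chain makes $n$ jumps, each with mean waiting time at most $1/\lambda$. Now take a state attaining $\lambda$. The clocks that enter its inactive set have total rate $\lambda$, and one of them must ring before the network is fully active. Hence $E[T]\ge1/\lambda$.

For the example, take nodes $0,\dots,n-1$. Give the edges $\{i-1,i\}$ price 1 and the edges $\{0,i\}$, $i\ge2$, price 2. The fence covers only node 0, and $\delta_0=1$.

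Every other node needs incoming rate at least $\lambda$, so $\lambda\le1/(n-1)$. Equality forces all spending onto arcs of price 1. The cuts of the path then force rate $1/(n-1)$ on each forward arc. This design attains equality and has $E[T]\ge(n-1)^2$. In contrast, rate $1/(2n)$ on every arc leaving node 0 gives $E[T]=O(n\log n)$. ∎

### II.2. Proof of Proposition 2

Fix a design with $E[T]\le1$ in the normalized units. Thus $P[T>4]\le1/4$ and $P[T>8]\le1/8$. Reverse every arc, which leaves the prices unchanged. In (1), paths now start at $v$ and end at the externally activated node. All paths may be taken to be simple.

Let $\mu_0(x)$ be the total cost $\rho_a^2w_a$ of the arcs entering or leaving $x$. Then $\mu_0(N)\le2$.

**Lemma 1.** *Let $h:N\to\mathbb R$, and put $h_a=(h(x')-h(x))_+$ for $a=(x,x')$. The probability that $h$ increases by at least $r$ along some path of time at most $t$ is at most $4tr^{-2}\sum_aw_ah_a^2$.*

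*Proof.* On such a path, the arcs with $\ell_a>2th_a/r$ contribute at most $r/2$ to $\sum h_a$. Hence $\sum_ah_a\mathbf 1\{\ell_a\le2th_a/r\}\ge r/2$. This sum has mean at most $(2t/r)\sum_aw_ah_a^2$. Apply Markov's inequality. ∎

Given a measure $\mu$, call a set $S$ *$k$-full* if $b(S)\ge\theta_k/8$, or if $k\ge1$ and $\mu(S)\ge m_k$. Let $t_k(v)$ be the least $t$ for which $B_k(v,t)$ is $k$-full. A $k$-full ball can supply the whole unit in (3). Thus the collection cost of $v$ at level $k$ is at most $t_k(v)$.

**Lemma 2.** *There is a measure $\mu_1$ with $\mu_1(N)\le1$ such that $t_k(v)\le2000\,\theta_k$ for all $v$ and $0\le k<q$, whenever $\mu\ge\mu_0+\mu_1$.*

*Proof.* Call $v$ *$k$-exposed* if $S=S(v,20s_k)$ satisfies $\mu_0(S)\le2m_k$ and $b(S)\le\theta_k/8$. Consider the event that no path from $v$ leaves $S$ within time 4 and that $\xi_u>4$ for all $u\in S$. This event implies $T>4$.

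If $v$ is $k$-exposed, Lemma 1 with $h=\min\{\rho(v,\cdot),20s_k\}$ shows that the event has probability at least $0.92e^{-\theta_k/2}$. For $k=0$ this exceeds $1/4$, so no node is 0-exposed.

For $k\ge1$, take a maximal family of $k$-exposed nodes with disjoint balls. Their events are independent, because each depends only on the nodes of its ball and the arcs leaving those nodes. Since $P[T\le4]\ge3/4$, the family has at most $e^{k/2}$ members. Put mass $m_k$ on each member. Summing over $k$ defines $\mu_1$, with total mass at most $\sum_{k\ge1}e^{k/2}m_k\le1$.

If $v$ is not $k$-exposed, then $S(v,20s_k)$ is $k$-full. If it is, then $S(v,40s_k)$ contains a member of the family and is $k$-full. Now use (2). ∎

Fix a probability measure $\nu$ on $N$, and let $\mu(x)=\nu(x)+\mu_0(x)+\mu_1(x)+1/n$. We will prove that

$$\sum_v\mu(v)\sum_{k=0}^{q-1}t_k(v)=O(L). \tag{7}$$

This implies the proposition. Let $\Phi_v(\nu)$ be the least total collection cost of $v$ in (3) for this $\mu$ and the sites of the design. It is a finite, convex, piecewise linear function of $\nu$. By the minimax theorem and (7),

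$$\min_\nu\max_v\Phi_v(\nu)=\max_{\nu'}\min_\nu\sum_v\nu'(v)\Phi_v(\nu)\le\max_\nu\sum_v\nu(v)\Phi_v(\nu)=O(L).$$

**Step 1: Expensive levels.** For $k\ge1$, let $U_k(v)=\{x:D_k(v,x)<t_k(v)/2\}$. The open $D_k$-ball of radius $t_k(v)$ about $v$ is not $k$-full. Consequently, for every node $x$,

$$\mu\{v:x\in U_k(v)\}\le m_k. \tag{8}$$

Indeed, this set lies in the open ball of its member with the largest $t_k$.

Put $\Gamma=1000q^2$. For an arc $a=(x,x')$, define $\sigma_a=\mu_0(S(x,\rho_a))/\rho_a$. Call $a$ *$k$-relevant* if $\rho_a$ or $\sigma_a$ lies in $[s_k/\Gamma,\Gamma s_k]$. Each arc is relevant at $O(L)$ levels. Let $\psi_k(x)$ be the total cost of the $k$-relevant arcs leaving $x$. Then $\sum_k\psi_k(N)=O(L)$.

Level 0 and the levels with $t_k(v)<1/q$ contribute $O(1)$ to (7). Call any other level *cheap for $v$* if

$$\psi_k(U_k(v))\le10^{-4}m_kt_k(v),$$

and *expensive for $v$* otherwise. By (8), the expensive levels contribute at most

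$$\sum_k\frac{10^4}{m_k}\sum_v\mu(v)\,\psi_k(U_k(v))\le10^4\sum_k\psi_k(N)=O(L).$$

**Step 2: Cheap levels can be delayed.** Split the levels $1,\dots,q-1$ into at most $L$ blocks $[K,2K)$, where $K$ is a power of 2. Fix a block. Let $Y(v)$ be the sum of $t_k(v)$ over the levels of the block that are cheap for $v$.

**Lemma 3.** *Suppose that $Y(v)\ge9600$. Then there are a level $j\in[K,2K)$ and deterministic delays $\varphi_a\ge0$, supported on arcs with tails in $U_j(v)$, such that $\sum_aw_a\varphi_a\le K$. With probability at least $1/2$, every path from $v$ that leaves $U_j(v)$ has $\sum(\ell_a+\varphi_a)>8$.*

*Proof.* Write $t_k=t_k(v)$ and $U_k=U_k(v)$. Let $j$ maximize $t_k\beta^{-k}$ among the cheap levels of the block. Let $J$ be the set of those cheap levels that are at least $j$, and put $y=\sum_{k\in J}t_k$. The omitted levels sum to at most $t_j/31$, so $y\ge4800$. Lemma 2 gives $y\le2000q^2$. By (2), $U_k\subseteq U_j$ for all $k\in J$.

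Define the *height*

$$H(x)=\sum_{k\in J}\min\{D_k(v,x),\,t_k/2\}.$$

It equals 0 at $v$, is less than $y/2$ on $U_j$, and equals $y/2$ outside $U_j$. For $x\in U_j$, let $k(x)$ be the largest $k\in J$ with $x\in U_k$. For $k\in J$, put

$$P_k=\sum_{i\in J,\,i>k}t_i/2,\qquad H^k(x)=P_k+\sum_{i\in J,\,i\le k}\min\{D_i(v,x),\,t_i/2\}.$$

By (2), $H^k$ is 2-Lipschitz in $D_k$. We have $H\le H^k$, with equality at nodes outside every $U_i$ with $i\in J$ and $i>k$. Hence an arc $a=(x,x')$ with $k(x)=k$ satisfies

$$H_a:=(H(x')-H(x))_+\le2\omega_k(a). \tag{9}$$

Give this arc the delay $\bar\varphi_a=\theta_k\rho_a^2/m_k$ if it is $k$-relevant. All other arcs get no delay. Cheapness gives $\sum_aw_a\bar\varphi_a\le2\cdot10^{-4}Ky$.

We claim that, with probability at least $1/2$, every path from $v$ that leaves $U_j$ has $\sum(\ell_a+\bar\varphi_a)>y/600$. The lemma then follows with $\varphi=(4800/y)\bar\varphi$, because $\ell+\varphi\ge(4800/y)(\ell+\bar\varphi)$.

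Suppose that some path leaves $U_j$ within delayed time $y/600$, and stop it at its first exit. A *record* is $v$ or a node of the path that is higher than all earlier nodes. At the height of each record after $v$, place a mass equal to the delayed time since the previous record.

Call $\eta\in(0,y/2]$ *good* if, for every $r>0$, the interval $[\eta-r,\eta+r]$ has mass at most $r/12$. By the Hardy–Littlewood maximal inequality, the heights that are not good have measure at most $3\cdot24\cdot y/600\le y/8$.

For a good $\eta$, let $a=(x,x')$ be the arc on which the path first reaches height at least $\eta$. Write $k=k(x)$ and $s=s_k$. Then $x'$ is a record, and

$$H(x)<\eta\le H(x')=H(x)+H_a,\qquad \ell_a+\bar\varphi_a\le H_a/12. \tag{10}$$

Each arc therefore accounts for heights of measure at most $H_a$. We distinguish four cases.

*Case 1: $a$ is $k$-relevant.* By (9) and (10), $\ell_a+\bar\varphi_a\le(\rho_a/s+\bar\varphi_a)/6$. Thus $\ell_a\le\rho_a/s$ and $H_a\le4\rho_a/s$. These heights have measure at most

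$$W_1=\sum_a(4\rho_a/s)\,\mathbf 1\{\ell_a\le\rho_a/s\}.$$

Here and below, the sum is over all network arcs with tails in $U_j$ that belong to the case, with $s=s_{k(x)}$. Cheapness gives $E[W_1]\le4\cdot10^{-4}y$.

*Case 2: $a$ is not $k$-relevant and $\rho_a>\Gamma s$.* These heights have measure at most $W_2=\sum_ay\,\mathbf 1\{\ell_a\le y\}$. Since $\mu_0(U_k)\le m_k$, the arcs of this case have total rate at most $q/\Gamma^2$. Hence $E[W_2]\le y^2q/\Gamma^2\le y/500$.

In the two remaining cases, $\rho_a<s/\Gamma$. By (2) and (9), $H_a\le4\rho_a/s$. Moreover, $\rho$-distance at most $r\le2s/\Gamma$ implies $D_k$-distance at most $2r/s$.

*Case 3: $\rho_a<s/\Gamma$ and $\sigma_a>\Gamma s$.* Fix $k$. Among these arcs, select pairwise disjoint balls $S(x_i,\rho_i)$ greedily, by decreasing radius. Since $t_k\ge1/q$, all of them lie in the open $D_k$-ball of radius $t_k$ about $v$. That ball has $\mu_0$-mass at most $s^2$, while $\mu_0(S(x_i,\rho_i))>\Gamma s\rho_i$. Therefore $\sum_i\rho_i/s\le1/\Gamma$.

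For each arc of this case there is an $i$ with $\rho_a\le\rho_i$ and $\rho(x,x_i)<2\rho_i$. Thus $|H(x)-H(x_i)|\le8\rho_i/s$, and so $|\eta-H(x_i)|\le12\rho_i/s$. Over all levels, these heights have measure at most $24q/\Gamma$.

*Case 4: $\rho_a<s/\Gamma$ and $\sigma_a<s/\Gamma$.* Put $\zeta_k=\sum_{i\in J,\,i>k}t_i\beta^{k-i}$. Discard the intervals $[P_k,\,P_k+\zeta_k+12/\Gamma]$ for $k\in J$. Their total measure is at most $y/31+12q/\Gamma$. Since $\eta>H(x)\ge P_k$, we may assume that $\eta>P_k+\zeta_k+12/\Gamma$.

Every node $u\in U_i$ with $i\in J$ and $i>k$ has $H^k(u)\le P_k+2D_k(v,u)\le P_k+\zeta_k$. On the other hand, every $u\in S(x,\rho_a)$ has

$$H^k(u)\ge H(x)-4\rho_a/s\ge\eta-8\rho_a/s>P_k+\zeta_k.$$

Such a node therefore lies in none of those sets $U_i$, and $H(u)=H^k(u)\ge\eta-8\rho_a/s$.

Take the last record of height at most $\eta-12\rho_a/s$. It exists because this number is positive, and it lies outside $S(x,\rho_a)$. Goodness with $r=12\rho_a/s$ shows that the path from this record to $x'$ takes time at most $\rho_a/s$. Thus $\ell_a\le\rho_a/s$. In addition, the following event $\mathcal E_a$ occurs: some simple path from outside $S(x,\rho_a)$ reaches $x$ within time $\rho_a/s$.

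The event $\mathcal E_a$ involves no arc leaving $x$, so it is independent of $\ell_a$. Lemma 1 with $h=-\min\{\rho(x,\cdot),\rho_a\}$ gives $P[\mathcal E_a]\le4\sigma_a/s\le4/\Gamma$. The remaining heights of this case have measure at most

$$W_3=\sum_a(4\rho_a/s)\,\mathbf 1\{\ell_a\le\rho_a/s\}\,\mathbf 1_{\mathcal E_a},\qquad\text{where}\quad E[W_3]\le\frac{16}{\Gamma}\sum_{k\in J}\frac{\mu_0(U_k)}{m_k}\le\frac{16q}{\Gamma}.$$

Combining the four cases, the existence of the path implies

$$W_1+W_2+W_3\ge\frac y2-\frac y8-\frac y{31}-\frac{36q}{\Gamma}\ge\frac y4.$$

The left side does not depend on the path and has mean at most $y/8$. Markov's inequality proves the claim. ∎

**Step 3: Few nodes can be delayed.** Let $V=\{v:Y(v)\ge9600\}$. We show that

$$\mu(V)\le2m_Ke^{3K}. \tag{11}$$

Assume that $V$ is nonempty. Write all arc and node clocks as $X_i$, with rates $\lambda_i$. For $v\in V$, extend the delays of Lemma 3 by adding 8 to $\xi_u$ for each $u\in U_j(v)$. Call the resulting vector $\varphi^v$. Since $b(U_j(v))\le\theta_j/8$, we have $\sum_i\lambda_i\varphi_i^v\le3K$. With the clocks $X+\varphi^v$, the event $T>8$ has probability at least $1/2$.

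By memorylessness, the law of $X+\varphi^v$ has density

$$\Lambda_v=\exp\Big(\sum_i\lambda_i\varphi^v_i\Big)\mathbf 1\{X\ge\varphi^v\}$$

with respect to the law of $X$. Direct calculation gives $E[\Lambda_u\Lambda_v]=e^{I(u,v)}$, where $I(u,v)=\sum_i\lambda_i\min\{\varphi_i^u,\varphi_i^v\}\le3K$.

Let $\Lambda$ be the average of $\Lambda_v$ under $\mu$ conditioned on $V$. By (8), any given clock is delayed for at most a fraction $\varpi=2m_K/\mu(V)$ of these nodes. Thus, for each $u$, the average of $I(u,\cdot)$ is at most $3K\varpi$. Convexity of the exponential yields $E[\Lambda^2]\le1+\varpi e^{3K}$. By Cauchy–Schwarz,

$$\frac14\le\big(E[\Lambda\mathbf 1\{T>8\}]\big)^2\le P[T>8]\,E[\Lambda^2]\le\frac{1+\varpi e^{3K}}{8}.$$

Hence $\varpi e^{3K}\ge1$, which is (11).

Finally, Lemma 2 gives $Y(v)\le4000K^2$. Therefore

$$\sum_v\mu(v)Y(v)\le5\cdot9600+8000K^2(e^3/1024)^K=O(1).$$

Summing over the blocks and adding the contributions from Step 1 proves (7). ∎

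### II.3. Proof of Proposition 3

**Lemma 4.** *Sites for $Q$ copies of each fence that satisfy (5) can be found in deterministic polynomial time.*

*Proof.* Draw the $Q$ sites of each fence $f$ independently from $(z_{fC})_C$. For a pair $(v,k)$ satisfying (4), let $X_i=\min\{1,8\delta(S_{vk}\cap C_i)/\theta_k\}$, where $C_i$ is the $i$th site drawn. Then $E\prod_i(1-X_i/2)\le e^{-Q/8}\le1/(2nq)$.

There are at most $nq$ such pairs. The method of conditional expectations therefore finds sites for which every product is at most $1/2$. Since $\prod_i(1-X_i/2)\ge1-\sum_iX_i/2$, we get $\sum_iX_i\ge1$. This implies (5). ∎

The condition defining $\kappa(v)$ holds at every level from 0 to $\kappa(v)$. Ball inclusions from (2) then give two facts:

- **(F1)** If $\kappa(v)\ge k$ and $D_k(u,v)\le5Z$, then $\kappa(u)\ge k-1$. This is because $B_k(v,2Z)\subseteq B_{k-1}(u,2Z)$.
- **(F2)** If $\kappa(v)<k$ and $D_k(u,v)\le Z$, then $\kappa(u)\le k$. This is because $B_{k+1}(u,2Z)\subseteq B_k(v,2Z)$.

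**Lemma 5.** *At most one center claims any node $x$, and $D_{\kappa(x)-1}(x,c(x))\le12Z$.*

*Proof.* If two centers claimed $x$, the later one, $c$, would be within $D_{\kappa(c)-1}$-distance $12Z$ of the earlier one. This contradicts its selection.

It remains to show that $\kappa(x)\le\kappa(c)$ when $c$ claims $x$. The scan provides a center $c'$ with $\kappa(c')\ge\kappa(x)$ and $D_{\kappa(x)-1}(x,c')\le12Z$. If $\kappa(x)>\kappa(c)$, then $c'$ precedes $c$ and $D_{\kappa(c)-1}(c,c')\le6Z+12Z/\beta$. This is again a contradiction. ∎

**Lemma 6.** *There are at most $20/m_k$ hubs of level $k$, and the links cost $O(Z)$ in total.*

*Proof.* The balls $B_k(x,r_k(x))$ of the level-$k$ hubs are disjoint, and each has mass at least $m_k/4$. This proves the first claim.

Let $u$ lie in the ball of hub $x$. By (6) and (F2), $\kappa(u)\le k$. We bound the length of the link bought by $x$ in terms of $u$. If $\kappa(u)\ge k-2$, we use the general bound $12Z$.

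Suppose instead that $\kappa(u)\le k-3$. Then (F1) gives $\kappa(x)<k-1$. We also have $r_k(x)\le\frac43r_k(u)$. To see this, suppose that $r_k(u)<r_k(x)$. Then the hub $\pi_k(u)$ precedes $x$, so

$$4r_k(x)<D_k(x,\pi_k(u))\le r_k(x)+4r_k(u).$$

The link therefore has length at most

$$4r_{k-1}(x)\le4r_{k-1}(u)+4r_k(x)/\beta\le4r_{k-1}(u)+4r_k(u).$$

For a fixed $u$, these length bounds sum over $k$ to at most $36Z+8Z$, by (6). The link of $x$ has level at least $k-2$. Its cost per unit length is thus at most $2\beta^4m_k\le8\beta^4\mu(B_k(x,r_k(x)))$. Charging this cost to the mass of the ball bounds the total by $8\beta^4\cdot5\cdot44Z$. ∎

Starting from $x_q=v$ and following the links gives hubs $x_{q-1},x_{q-2},\dots$ and finally a center. Call this the *walk* of $v$.

**Lemma 7.** *The link lengths of each walk sum to at most $21Z$. If $c$ is a center, the walk of every node in $B_{\kappa(c)}(c,2Z)$ ends at $c$.*

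*Proof.* Let $e_k=D_k(v,x_k)$. The link into $x_k$ has length at most $4r_k(x_{k+1})\le4Z$. Thus $e_k\le e_{k+1}/\beta+4Z$, and $e_k\le5Z$ throughout.

For $k>\kappa(v)$, the Lipschitz property bounds this link by $4r_k(v)+4e_{k+1}/\beta$. Hence $e_k\le4r_k(v)+5e_{k+1}/\beta$. By (6), these $e_k$ sum to at most $5Z$, and so do these link lengths.

If the walk reaches level $k=\kappa(v)$, then (F1) gives $\kappa(x_k)\ge k-1$, so the next link goes to a center. The total length is therefore at most $5Z+4Z+12Z$. Moreover, the last hub has level at least $\kappa(v)$.

Now let $j=\kappa(c)$ and $v\in B_j(c,2Z)$. By (F1), $\kappa(v)\ge j-1$. The last hub $x$ of the walk thus satisfies $D_{j-1}(c,x)\le2Z/\beta+5Z\le6Z$. So $c$ claims $x$. ∎

We now bound the activation time. An arc shared by several links has a clock equal to the minimum of independent clocks, one for each link. We may therefore give each link its own clocks.

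Let $T^{\rm in}$ and $T^{\rm out}$ be the largest traversal times of a walk toward and away from its center. Let $\xi^c$ be the smallest external clock in $B_{\kappa(c)}(c,2Z)$. Lemma 7 gives

$$T\le\max_c\xi^c+T^{\rm in}+T^{\rm out}.$$

The centers with $\kappa(c)=j$ have disjoint balls $B_{j+1}(c,Z)$. By (6), each of these balls has mass at least $m_{j+1}/4$. So there are at most $20\beta^{2j+2}$ such centers, and each $\xi^c$ has rate at least $\theta_j/32$. A union bound gives $E[\max_c\xi^c]=O(1)$.

Next, split the hub levels $1,\dots,q$ into at most $L$ blocks $[K,2K)$. The part of a walk bought by the hubs of one block is determined by its first hub in that block. By Lemma 6, there are at most $20\beta^{4K}$ such parts.

The traversal time $X$ of a part is a sum of independent exponentials with rates at least $\max\{K-2,1\}\ge K/3$. Using $(1-t)^{-1}\le e^{2t}$ for $0\le t\le1/2$, we get $E[e^{K(X-2E[X])/6}]\le1$. Jensen's inequality then gives

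$$E\Big[\max_{\text{parts}}(X-2E[X])_+\Big]\le\frac6K\ln(1+20\beta^{4K})=O(1).$$

The mean time of a whole walk is at most $21Z$. Thus $E[T^{\rm in}]$ and $E[T^{\rm out}]$ are each at most $42Z+O(L)$. Together with Lemma 6, this proves the proposition. ∎

### II.4. Proofs of Theorem 1 and Corollary 1

By (1), dividing all arc rates by $M\ge1$ multiplies $E[T]$ by at most $M$. Rounding the prices therefore increases OPT by a factor of at most 4. It also makes every $\rho_a$ rational.

For the rounded instance, a finite optimum satisfies

$$\frac1{|F|\,\delta(N)}\le\mathrm{OPT}\le n\max\{1/\delta_{\min},\,|A|\,p_{\max}\},$$

where $\delta_{\min}$ is the smallest positive $\delta_v$. The upper bound follows by spreading the budget equally over the arcs. We try the polynomially many powers of 4 between the lower bound and four times the upper bound. By Proposition 2, the selected $\tau$ is $O(\mathrm{OPT})$.

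By Proposition 3, the links cost $O(L)$ and give $E[T]=O(L)\tau$. Scaling the rates down to the budget gives $E[T]=O(L^2)\,\mathrm{OPT}$. With prescribed sites, no copies are used. If $|F|$ is bounded, enumerate all placements and keep one with the smallest selected $\tau$. This proves Theorem 1.

For Corollary 1, delete the baseline rates and give both directions of each edge the larger of their two prices. The total rates $g+w$ of an optimal original design cost at most $\chi(1+\gamma)$ at the new prices. The new optimum is thus at most $\chi(1+\gamma)\,\mathrm{OPT}$. The output of Algorithm 1 is feasible at the original prices, and restoring $g$ can only reduce $E[T]$. ∎

### II.5. Proof of Theorem 2

**(a)** Set cover is *NP*-hard to approximate within some constant multiple of the logarithm of the instance size (Raz and Safra, 1997). Give each set its own point in the plane, far enough apart that a fence covers at most one point. For each element of each set, create a node at that set's point, with $\delta_v=1$. Join the nodes that represent the same element by a path with unit prices in both directions.

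A placement admits a finite $E[T]$ exactly when the covered points form a set cover. Trying every number of fences turns an algorithm with $c\log n$ copies into a $c\log n$-approximation for set cover.

**(b)** We use Theorem 1 of Manurangsi (2026). Under Almost-ETH, for each fixed $\epsilon'\in(0,1)$, no polynomial-time algorithm distinguishes the following cases for a graph on $h$ vertices and an integer $k\le h$:

- **Yes:** The graph has a $k$-clique.
- **No:** Every set of $k$ vertices spans at most $\binom k2/\Delta$ edges, where $\Delta=2^{(\log h)^{1-\epsilon'}}$.

Take $\epsilon'=\epsilon/2$, and assume that $k\ge2$ and $h$ is large. Put $\alpha=\lfloor(\Delta/256)^{1/3}\rfloor$, $R=h^4$ and $g=\alpha/(kR)^2$.

Create terminals $o_0,\dots,o_\alpha$. Only $o_0$ has a positive fence rate, equal to 1, and the fence covers it. Between $o_{i-1}$ and $o_i$, place a gadget with $R$ *left* and $R$ *right* copies of every vertex. It has three kinds of edges, each with the same data in both directions:

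1. *Priced edges* join $o_{i-1}$ to every left copy, and every right copy to $o_i$. They have price $1/(2\alpha^2kR)$ and no baseline rate.
2. *Weak edges* join left and right copies of adjacent vertices. They have baseline rate $g$ and infinite price.
3. A separate *slow path* joins $o_{i-1}$ to each copy. It has $h$ edges, each with baseline rate $h$ and infinite price.

The network has $n=h^{O(1)}$ nodes.

*Yes case.* In every gadget, buy rate $\alpha$ on the forward priced arcs of the $2kR$ clique copies. This uses the whole budget. Once $o_{i-1}$ is active, half of the left clique copies become active within expected time $2/\alpha$. Their weak arcs into right clique copies have total rate at least $\alpha/4$. One more arc, of rate $\alpha$, reaches $o_i$. So a gadget is crossed in expected time at most $7/\alpha$.

The moment bound used in Section II.3 shows that the longest slow path has expected time at most $2+(2/h)\ln(1+n)\le3$. Hence $\mathrm{OPT}\le1+7+3\le12$.

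*A test for slow designs.* In any design, at least $\alpha/2$ gadgets receive total purchased rate at most $4\alpha kR$. Call these gadgets *light*. For a vertex $u$, let $x_u$ be the average of $\min\{1,w_a\}$ over the forward priced arcs of its left copies in the gadget. Define $x'_u$ in the same way for its right copies. In a light gadget, both vectors have sum at most $4\alpha k$. Put

$$\Psi=gR^2\sum_{(u,u')\text{ adjacent}}x_ux'_{u'}.$$

A simple path across the gadget either traverses a whole slow path, or consists of two priced arcs and an odd number of weak arcs. The probability that some slow path takes time at most $1/4$ is at most $2hR(e^{3/4}/4)^h=o(1)$.

Now count the paths of the second type whose clocks are all at most 1. The expected number with one weak arc is at most $\Psi$. The expected number with at least three weak arcs is at most

$$\sum_{j\ge3}(4\alpha kR)^2g^j(hR)^{j-1}=16\alpha^3\sum_{j\ge3}(ghR)^{j-1}=o(1).$$

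Thus, if $\Psi\le1/4$, crossing takes more than $1/4$ with probability at least $1/2$. The terminals are cut nodes, so the crossing times add up. If every light gadget has $\Psi\le1/4$, it follows that $E[T]\ge\alpha/16$, regardless of the number of fence copies.

*No case.* Over vectors in $[0,1]^h$ with sums at most $4\alpha k$, the bilinear form $\Psi$ is maximized at indicator vectors. Their supports lie in a set of between $k$ and $8\alpha k$ vertices. By averaging over its $k$-subsets, this set has density at most $1/\Delta$. Every light gadget therefore has

$$\Psi\le\frac{\alpha}{k^2}\cdot\frac{(8\alpha k)^2}{\Delta}\le\frac14.$$

An algorithm with ratio below $\alpha/192$ thus outputs a light gadget with $\Psi>1/4$ exactly in the Yes case. This condition can be checked in polynomial time. Finally, $\alpha/192>2^{(\log n)^{1-\epsilon}}$ for large $h$. ∎

### II.6. Proof of Theorem 3

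Write $w_e=\mathcal B_e/p_e$, so that edge $e$ has weight $1/w_e$. Round the prices and normalize by a target radius $\tau$ as before. Now use the metrics $D_k=\rho/s_k$, and let a link of level $k$ add rate $s_k/\rho_e$. Prescribe one fence that covers only $o$, with $b_o=q$. Every ball containing $o$ is then $k$-full.

Lemmas 5–7 remain valid, since they use only $D_{k-1}\le D_k/\beta$ and the cost of a link. The ball $B_{\kappa(c)}(c,2Z)$ of every center contains $o$, so Lemma 7 implies that there is only one center. The links therefore give radius at most $42Z$ at cost $O(Z)$. It suffices to show that $Z_0=O(1)$ whenever a design of normalized radius at most 1 exists.

Fix such a design and a probability measure $\nu$, and put $\mu(x)=\nu(x)+1/n$. Define $t_k(v)$ and $U_k(v)$ as in Section II.2, now including $k=0$. Inequality (8) holds at every level with $5m_k$ on its right side.

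For each $v$, define $H$ and $k(x)$ as in Lemma 3, using all levels $0,\dots,q-1$. The root lies in no $U_k(v)$, so $H(o)=\sum_kt_k(v)/2$. Follow a path from $v$ to $o$ with $\sum1/w_a\le1$. An arc leaving $x$ raises $H$ by at most $2\rho_a/s_{k(x)}$. It does not raise $H$ if $x$ lies in no $U_k(v)$.

The arcs with $w_a\rho_a\le s_{k(x)}$ raise $H$ by at most $2\sum1/w_a\le2$ in total. After weighting by $\mu(v)$ and summing over $v$, the other arcs contribute at most

$$\sum_a\ \sum_{k:\,s_k<w_a\rho_a}5m_k\cdot\frac{2\rho_a}{s_k}\le20\sum_a\rho_a^2w_a\le40,$$

where $a$ ranges over both orientations of each edge. Hence $\sum_v\mu(v)\sum_kt_k(v)=O(1)$. The minimax argument following (7) gives $Z_0=O(1)$.

Search for $\tau$ between the bounds $p_{\min}$ and $n^3p_{\max}$ on the optimal radius, as in Algorithm 1, with this constant in place of $C_1L$. Scaling the rates down to the budget completes the proof. ∎
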